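# BitFlip: Last-Move Timestamps Are Worth an Inverse-Ackermann Factor in the FlipIt Security Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** A party that takes back a compromised system can often tell that it had lost control, but not when. The FlipIt security game models such stealthy takeovers, and its known adaptive strategies rely mostly on the exact time of the opponent's last move. We ask what this timestamp is worth compared with a single bit saying whether a move took control. Define a player's loss as one minus its benefit. If some strategy with timestamps loses at most $\varepsilon$ against a Renewal opponent, we show that the best one-bit strategy loses $(\alpha(1/\varepsilon)+O(1))\,\varepsilon$ in the worst case, where $\alpha$ is the inverse Ackermann function. The upper bound comes from a new strategy, BitFlip, and holds for every known inter-move distribution with finite mean and every move cost. The matching lower bound holds for all randomized one-bit strategies. We also show that the time since the opponent's last known move, used as the only state, always gives loss within a constant factor of optimal.

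## 1 Introduction

FlipIt was proposed by van Dijk et al. [1] to study persistent attacks in which two parties repeatedly seize a resource, such as a key or a machine. Each move has a cost, and neither party is told when the other moves. An adaptive player receives feedback only at its own moves. In the standard *Last Move* (LM) model, this feedback is the exact time of the opponent's latest move.

Oakley and Oprea [2] designed QFlip, a Q-Learning strategy for LM play against Renewal opponents. QFlip splits its feedback in two. Its reward uses one bit: a move is either *flipping*, if it takes control, or *consecutive*, if it is wasted. The timestamp enters through the state, in the `oppLM` and `composite` observation schemes. The two kinds of feedback differ greatly in practice. The bit may be visible from a changed password, while the timestamp requires logs that the opponent cannot alter.

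In this paper, we ask how well a player can do with the bit alone. We measure performance by *loss*, which is one minus benefit. Some feedback is certainly valuable. Against a Periodic opponent, an LM player with small loss $\varepsilon$ does far better than the best Periodic player, whose loss is $\sqrt{2\varepsilon}$ by the formulas of [1]. A one-bit player can find that opponent's phase once, by binary search. A general Renewal opponent, however, changes its phase at every move, by amounts that may span many scales.

We show that the worst-case factor lost by giving up timestamps is $\alpha(1/\varepsilon)+O(1)$. The Ackermann function arises as follows. A player who has fallen behind must search for the size of its lag, and it pays the lag again at each opponent move until the search ends. Extra moves speed up the search, but they are affordable only in proportion to the lag already established. Each stage of the search therefore raises the budget for the next, and $r$ stages cover a range at level $r$ of the Ackermann hierarchy.

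Since $\alpha$ is at most 4 for all physically meaningful arguments, hiding timestamps raises an informed adversary's loss by only a bounded factor in that range. Nevertheless, no constant factor holds for all Renewal opponents. Our contributions are:

- We reduce adaptive play against any Renewal opponent to a single random schedule of moves.
- We introduce BitFlip, a one-bit strategy that loses at most $(\alpha(1/\varepsilon)+C)\varepsilon$ whenever a player who sees the opponent's full history can lose less than $\varepsilon$.
- We construct opponents against which an `oppLM` policy loses at most $\varepsilon$, while every one-bit strategy loses at least $(\alpha(1/\varepsilon)-10)\varepsilon$.
- We prove that the best `oppLM` policy is always within a factor 14 of the optimal loss.

*Paper organization.* Section 2 reviews earlier work and Section 3 fixes the model. We present BitFlip in Section 4 and analyze it in Section 5. Section 6 proves the lower bound. Section 7 compares the observation schemes, and Section 8 concludes.

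## 2 Related Work

van Dijk et al. [1] defined non-adaptive, LM and Full History players. They found the optimal LM responses to Periodic and Exponential opponents and proposed the Greedy strategy for other distributions. The work closest to ours is that of Oakley and Oprea [2], who distinguish flipping from consecutive moves and compare three observation schemes experimentally on four distributions. Greige and Chin [3] use deep Q-networks, again with timestamps. Pham and Cid [4] add moves that check the state of the resource. Zheng et al. [5] bound regret relative to periodic defenses in a variant where each defense restarts the attack. None of these papers bounds the value of the timestamp relative to the bit.

Scheduling inspections to detect a single failure is a classical problem of Barlow et al. [6]. There the start of the lifetime is known, which is exactly what our player lacks. In web crawling, Cho and Garcia-Molina [7] estimate change rates from both change bits and last-modified dates, and Upadhyay et al. [8] prove regret bounds with change bits. Their analyses assume Poisson changes, which have no phase to track.

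Our search is related to unbounded search, studied by Bentley and Yao [9] and refined along the Ackermann hierarchy by Reingold and Shen [10]. Recursive constructions with inverse-Ackermann depth are familiar from range queries [11,12], and our trees borrow that idea. To our knowledge, the worst-case ratio between one-bit and timestamp feedback for Renewal processes has not been studied before.

## 3 Background on the FlipIt Game

We use the continuous-time game of [1]. Player 0, the opponent, moves at times $S_0<S_1<\cdots$. The lengths $X_j=S_j-S_{j-1}$ are independent copies of a positive random variable $X$ with mean $\rho<\infty$. The phase $S_0$ is independent of them and uniform on $[0,\rho]$. We call $[S_{j-1},S_j)$ *gap* $j$.

Player 1 pays $k>0$ per move. The last player to move controls the resource, and Player 0 controls it initially. Ties go to Player 1, which models moving immediately after the opponent. A move is *flipping* if the opponent has moved since Player 1's previous move (or since the start of the game), and *consecutive* otherwise.

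The *cost* of a time interval is the time in it that Player 1 does not control, plus $k$ times the number of Player 1's moves in it. The *loss* of a strategy $\sigma$ is
$$L(\sigma)=\limsup_{T\to\infty}\frac1T\,\mathbb E\,\mathrm{cost}[0,T).$$
Dropping out has loss 1.

*Adaptive Strategies.* A strategy chooses each move time from past feedback and private randomness. It may depend on $k$ and the law of $X$. It must make finitely many moves in bounded time, whatever the opponent does. Upon moving:

- a *Full History* player learns all earlier opponent moves;
- an *LM* player learns the time of the latest one;
- a *one-bit* player learns whether its move was flipping.

The infimal losses of these classes satisfy $L_{\rm FH}\le L_{\rm LM}\le L_{\rm bit}$.

*Observation Schemes.* Let $\tau$ be the time since the opponent's last known move. In [2], the `oppLM` state is $\tau$, the `ownLM` state is the time since Player 1's last move, and the `composite` state is the pair. By an `oppLM` *policy* we mean one that opens with a move at time $\rho$ and then moves whenever $\tau$ reaches a fixed set. The infimal loss of such policies is $L_{\rm opp}\ge L_{\rm LM}$.

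*The Ackermann Function.* Following [13], let $A_0(x)=x+1$ and $A_{h+1}(x)=A_h^{(x+1)}(x)$, where the superscript denotes iteration. These functions are nondecreasing in $h$ and $x$, with $A_2(x)=2^{x+1}(x+1)-1$ and $A_3(1)=2047$. We set
$$\alpha(y)=\min\{h:A_h(1)\ge y\}.$$

Let $\mathcal T(r,d)$ be the ordered tree of height $r$, with nodes numbered $0,1,2,\dots$ in preorder, in which each node $m$ of depth less than $r$ has $d(m)$ children. A subtree of height $h$ rooted at $m$ occupies the numbers $m,\dots,G_h(m)-1$, where
$$G_0(m)=m+1,\qquad G_{h+1}(m)=G_h^{(d(m))}(m+1).\tag{1}$$

*Truncated Mean.* Let
$$\varphi(y)=\mathbb E\min(X,y)=\int_0^y\Pr[X>x]\,dx .$$
This function is continuous and concave, tends to $\rho$, and is strictly increasing while below $\rho$. We use a standard renewal estimate [14].

**Lemma 1.** *For $y>0$, the expected number of indices $j\ge0$ with $X_1+\dots+X_j\le y$ is at most $2y/\varphi(y)$.*

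*Proof.* This number is the stopping time $\nu=\min\{j:X_1+\dots+X_j>y\}$. We have $\sum_{j\le\nu}\min(X_j,y)\le2y$, and Wald's identity gives the claim. ∎

## 4 New One-Bit Strategy for FlipIt

Throughout Sections 4 and 5, fix $\varepsilon>L_{\rm FH}$ and put $c=\varepsilon\rho$. Thus $c$ bounds the cost per gap of some Full History strategy. For a horizon $T$, let $J$ be the number of gaps that start before $T$, and let $n=\mathbb EJ$. The elementary renewal theorem gives $n/T\to1/\rho$.

### 4.1 Reducing Adaptive Play to One Schedule

A *schedule* is an unbounded, locally finite set $M\subset[0,\infty)$, read as move times measured from the start of a gap. For a gap of length $x$, the number of moves and the delay in retaking control are
$$N_M(x)=|M\cap[0,x)|,\qquad b_M(x)=\min\{y-x:y\in M,\ y\ge x\}.$$
Random schedules are always independent of $X$.

**Lemma 2.** *There is a random schedule $M^\circ$, with $D=\min M^\circ$, such that*
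$$\mathbb E\big[kN_{M^\circ}(X)+\min(D,X)\big]\le c,\qquad \mathbb E\big[b_{M^\circ}(X);\,D<X\big]\le c.$$

*Proof.* Take a Full History strategy $\sigma$ with $\rho L(\sigma)<c$. Since $\rho<\infty$, we can choose $H$ so that both $k\rho/H$ and $H\Pr[X>H]$ are less than $c-\rho L(\sigma)$.

Consider the moves at or after $S_{j-1}$ that $\sigma$ would make if the opponent stopped after $S_{j-1}$. The real play agrees with them up to and including the first move at or after $S_j$. Measure these times from $S_{j-1}$, keep those below $H$, and add the points $H,2H,\dots$. Call the result $M_j$, and let $D_j=\min M_j$.

Give $M^\circ$ the law $\frac1n\sum_j\Pr[j\le J,\ M_j\in\cdot\,]$. The length $X_j$ is independent of the pair $(\mathbf 1\{j\le J\},M_j)$. Hence, for every nonnegative $f$,
$$n\,\mathbb Ef(M^\circ,X)=\mathbb E\sum_{j\le J}f(M_j,X_j).$$

The first $\min(X_j,H)$ time units of gap $j$ cost at least
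$$kN_{M_j}(X_j)+\min(D_j,X_j)-kX_j/H.$$
For $j\le J$ these intervals are disjoint and lie in $[0,T+H)$. So the first expectation in the lemma is at most $\mathbb E\,\mathrm{cost}[0,T+H)/n+k\rho/H$.

If $j\le J$ and $D_j<X_j\le H$, then Player 1 moves in gap $j$ and makes no move in $[S_j,S_j+b_{M_j}(X_j))$. These intervals are lost time and lie in $[0,T+H)$. They are disjoint, since a move separates any two of them. If $X_j>H$, then $b_{M_j}(X_j)\le H$. So the second expectation is at most $\mathbb E\,\mathrm{cost}[0,T+H)/n+H\Pr[X>H]$.

Both bounds are below $c$ for large $T$. ∎

The schedule $M^\circ$ may skip a gap entirely. We next give it a fixed first point, while losing almost nothing in the delay after long gaps.

**Lemma 3.** *Let $r\ge2$ and $r\varepsilon<1$. Define $u\le v$ by $\varphi(u)=2c$ and $\varphi(v)=rc$. Then $k<u$, and there is a random schedule $M$ with $\min M=u$ and $v\in M$ such that*
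$$\mathbb E\,kN_M(X)\le4c,\qquad \tfrac12\,\mathbb E[b_M(X);\,u<X\le v]+\big(1-\tfrac1r\big)\,\mathbb E[b_M(X);\,X>v]\le c.$$

*Proof.* We always have $kN_{M^\circ}(X)+\min(D,X)\ge\min(k,X)$. Therefore $\varphi(k)\le c$, and so $k<u$.

Put $q(x)=\Pr[D<x]$. By independence, $(1-q(x))\varphi(x)\le\mathbb E\min(D,X)\le c$. Thus $q(u)\ge1/2$ and $q(v)\ge1-1/r$.

Draw independent copies of $M^\circ$ until one has its first point below $u$. Let $M$ consist of $u$, $v$, and all points of these copies that exceed $u$. The expected number of copies is at most 2, so Wald's identity gives
$$\mathbb E\,kN_M(X)\le2c+2k\Pr[X>u]\le2c+2\varphi(k)\le4c.$$

Fix $x>u$. The first copy whose first point is below $x$ is among those drawn, and it has the law of $M^\circ$ given $D<x$. Hence $q(x)\,\mathbb Eb_M(x)\le\mathbb E[b_{M^\circ}(x);\,D<x]$. Integrate over $x>u$ against the law of $X$, and apply Lemma 2 and the bounds on $q$. ∎

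### 4.2 The BitFlip Strategy

Set $r=\max\{150,\ \alpha(1/\varepsilon)+1\}$. If $r\varepsilon\ge1$, BitFlip drops out. Otherwise, take $u$, $v$ and $M$ from Lemma 3.

A one-bit player does not know when the current gap began. BitFlip starts the schedule at its own latest flipping move, and therefore runs late. To catch up, it makes extra moves ahead of each scheduled point.

**Leads.** The possible amounts of advance are $w_0=0$ and the numbers $w_j$ defined by
$$\varphi(w_j)=2c\,(5/4)^{j-1},$$
for those $j\ge1$ for which the right side is below $\rho$. In particular, $w_1=u$. The *level* of $y\ge0$ is $\lambda(y)=\max\{j:w_j\le y\}$. The definition gives
$$\varphi(y)\le\tfrac54\,\varphi(w_{\lambda(y)})\qquad\text{for all }y\ge u.\tag{2}$$
At the top level, this follows from $\varphi\le\rho$.

**Search Tree.** We use $\mathcal T(r,d)$ with $d(m)=m+1$. Induction in (1) gives $G_h\ge A_h$, so the number of nodes is
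$$G_r(0)=G_{r-1}(1)\ge A_{r-1}(1)\ge1/\varepsilon.$$
Since $1/\varepsilon>150$, every level is less than $1+\log_{5/4}(1/\varepsilon)<1/\varepsilon$. Every level is therefore a node.

Let $I(m)$ consist of 0 and all levels whose parent is numbered at most $m$. These sets increase with $m$, and $|I(m)|\le1+\sum_{j\le m}(j+1)\le(m+2)^2$.

**Algorithm Definition.** The only information carried from one round to the next is the level $m$ of the lead that last succeeded.

> **Algorithm 1 (BitFlip).** Move at time $\rho$ and set $m\gets0$. Then repeat the following *round*.
>
> 1. Let $\theta$ be the current time. Draw a fresh copy $\{x_1<x_2<\cdots\}$ of $M$, and put $x_0=0$.
> 2. Plan a move at $\theta+x_i-w_j$ for every $i\ge1$ and $j\in I(m)$ with $w_j<x_i-x_{i-1}$.
> 3. Make the planned moves in increasing order, stopping at the first flipping move.
> 4. Set $m$ to the index $j$ of that move.

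## 5 Theoretical Analysis for Renewal Opponents

**Theorem 1.** *There is an absolute constant $C$ such that, for every Renewal opponent, every $k>0$ and every $\varepsilon>L_{\rm FH}$, BitFlip has loss at most $(\alpha(1/\varepsilon)+C)\,\varepsilon$.*

Dropping out satisfies this bound when $r\varepsilon\ge1$, so we assume $r\varepsilon<1$. We first describe a single round. We then show that BitFlip finds the level of any lag that persists for $r$ rounds, and from then on removes a constant fraction of it per round in expectation. Each delay is consequently paid $r+O(1)$ times. Finally, we bound the cost of the extra moves.

Attach an independent copy $M_j$ of $M$ to each gap $j$, and let a round that starts in gap $j$ use $M_j$. Given the opponent's moves, whether a round starts in gap $j$ depends only on $M_1,\dots,M_{j-1}$. This coupling therefore has the same law as Algorithm 1. We use the following notation for round $t$.

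| Symbol | Description |
|---|---|
| $\theta_t$ | Start time of the round |
| $j_t$ | Gap containing $\theta_t$ |
| $e_t=S_{j_t}$ | Time at which control is lost |
| $Y_t=\theta_t-S_{j_t-1}$ | Age of the gap when the round starts |
| $V_t=b_{M_{j_t}}(e_t-\theta_t)$ | *Lag*: time from $e_t$ to the next scheduled point |
| $m_t$ | Value of $m$ after the round, with $m_0=0$ |
| $b'_t$ | $b_{M_{j_t}}(X_{j_t})$ if $u<X_{j_t}\le v$, and otherwise 0 |
| $b''_t$ | $b_{M_{j_t}}(X_{j_t})$ if $X_{j_t}>v$, and otherwise 0 |

Put $b_t=b'_t+b''_t$, and note that $b'_t\le v$ because $v\in M$. To absorb the initial age, which is at most $\rho$, we add $\rho$ to $b''_1$ and redefine $Y_1=0$. For $t\le0$ we set $V_t=b'_t=b''_t=0$. We write $\bar y=\max(y,u)$.

Let $R$ be the number of rounds with $j_t\le J$. Let $\mathcal F_t$ be generated by $S_0$ and the pairs $(X_j,M_j)$ up to the stopping time $j_t$. Then $V_t$, $m_t$, $\theta_{t+1}$ and the event $\{t\le R\}$ are $\mathcal F_t$-measurable. The later pairs are i.i.d. and independent of $\mathcal F_t$. In this section, $O(1)$ denotes a quantity bounded as $T\to\infty$.

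**Lemma 4.** *In every round $t$:*

*(a) $m_t=\max\{j\in I(m_{t-1}):w_j\le V_t\}$ and $\theta_{t+1}=e_t+V_t-w_{m_t}$.*

*(b) $V_t\le\max(u,\,Y_t+b_t)$ and $Y_{t+1}\le V_t$.*

*(c) The round lasts at least $u$ and makes at most $1+|I(m_{t-1})|\,N_{M_{j_t}}(X_{j_t})$ moves.*

*Proof.* The planned moves belonging to $x_i$ lie in $(\theta_t+x_{i-1},\theta_t+x_i]$. Choose $i$ so that this interval contains $e_t$. Then $V_t=\theta_t+x_i-e_t<x_i-x_{i-1}$. Every $j\in I(m_{t-1})$ with $w_j\le V_t$ therefore gives a planned move at or after $e_t$. The largest such $j$ gives the first one, which proves (a).

If $X_{j_t}\le u$, then $i=1$ and $V_t<u$. Otherwise we use $b_M(x-y)\le y+b_M(x)$, valid for $0\le y\le x$. Also, $Y_{t+1}\le\theta_{t+1}-e_t\le V_t$. This proves (b).

Since $x_1=u=w_1$, the only move belonging to $x_1$ is at $\theta_t+u$. Each of $x_2,\dots,x_i$ contributes at most $|I(m_{t-1})|$ moves, and $i-1\le N_{M_{j_t}}(X_{j_t})$. This proves (c). ∎

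Define the *persistent lag* $Z_t$ by
$$\lambda_t=\lambda(V_t),\qquad h_t=\min(r,\lambda_t),\qquad Z_t=\min\{V_s:t-h_t\le s\le t\}.$$
Lemma 4(b) gives $\bar V_s\le\bar V_{s-1}+b_s$. Starting from the index that attains $Z_t$, we obtain
$$\bar V_t\le\bar Z_t+\sum_{i=0}^{h_t-1}b_{t-i}.\tag{3}$$

**Lemma 5.** *In every round, $m_t\ge\lambda(Z_t)$.*

*Proof.* Let $a=\lambda(Z_t)$. We may assume $a\ge1$, so that $Z_t>0$ and $t-h_t\ge1$. Let $0=a_0<a_1<\dots<a_h=a$ be the path from the root to $a$. Then $h\le\min(r,a)\le h_t$.

We show by induction that $m_{t-h+i}\ge a_i$. This is trivial for $i=0$. If it holds for some $i<h$, then $a_{i+1}\in I(m_{t-h+i})$. Moreover, $w_{a_{i+1}}\le w_a\le Z_t\le V_{t-h+i+1}$. Lemma 4(a) completes the step. ∎

The next lemma uses both ways in which lag disappears: a lead succeeds, or the opponent moves again before Player 1 flips.

**Lemma 6.** *If $Z_t\ge u$, then $\mathbb E[V_t-Y_{t+1}\mid\mathcal F_t]\ge Z_t/8$.*

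*Proof.* Write $z=Z_t$. Let $e_t+U$ be the opponent's last move at or before $\theta_{t+1}$. By Lemma 4(a),
$$V_t-Y_{t+1}=w_{m_t}+U .$$

*Case 1:* $w_{m_t}\ge z/4$. The claim follows from $U\ge0$.

*Case 2:* $w_{m_t}<z/4$. Then $\theta_{t+1}\ge e_t+3z/4$. Lemma 5 gives $w_{\lambda(z)}<z/4$, so (2) gives $\varphi(z/2)\le\varphi(z)\le\frac54\varphi(z/4)$. Hence
$$\frac z4\Pr[X>z/2]\le\varphi(z/2)-\varphi(z/4)\le\frac14\varphi(z/4).$$
By Lemma 1, the expected number of gaps that start in $[e_t,e_t+z/4]$ and are longer than $z/2$ is at most
$$\frac{2(z/4)}{\varphi(z/4)}\Pr[X>z/2]\le\frac12 .$$
So with probability at least $1/2$ there is no such gap. In that event, the last gap starting in this interval ends in $(e_t+z/4,\,e_t+3z/4]$, and therefore $U\ge z/4$. ∎

**Lemma 7.** *The following bounds hold up to additive $O(1)$ terms:*
$$u\,\mathbb ER\le4cn,\qquad \mathbb E\sum_{t\le R}b_t\le2cn,\qquad \mathbb E\sum_{t\le R}\Big(\frac{b'_t}2+b''_t\Big)\le\frac{cn}{1-1/r},\qquad \mathbb E\sum_{t\le R}\bar Z_t\le52cn.$$

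*Proof.* We have $\theta_t<e_t\le\theta_{t+1}$, and every round lasts at least $u$. Therefore
$$e_2>S_0+u,\qquad e_{t+2}>e_t+u.\tag{4}$$
The intervals $[e_t-u,e_t)$ with $2\le t\le R$ thus lie in $[S_0,S_J)$ and cover each point at most twice. Every covered point is within $u$ of the end of its gap. Hence $(R-1)u\le2\sum_{j\le J}\min(X_j,u)$. Wald's identity and $\varphi(u)=2c$ give the first bound.

Distinct rounds start in distinct gaps. Summing delays over all gaps $j\le J$ and applying Wald's identity and Lemma 3 gives the second and third bounds.

By Lemma 4(b), $0\le V_t-Y_{t+1}\le u+b_t+Y_t-Y_{t+1}$. Since $Y_1=0$, telescoping gives
$$\sum_{t\le R}(V_t-Y_{t+1})\le uR+\sum_{t\le R}b_t.$$
Since $\{t\le R\}\in\mathcal F_t$, Lemma 6 now yields
$$\mathbb E\sum_{t\le R}\bar Z_t\le9u\,\mathbb ER+8\,\mathbb E\sum_{t\le R}b_t\le52cn+O(1).$$
This is the fourth bound. ∎

### Proof of Theorem 1

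*Lost time.* The time lost before $T$ is at most $\rho+\sum_{t\le R}V_t$. We claim that
$$\Big(1-\frac1r\Big)V_t\le\bar Z_t+\sum_{i=0}^{r-1}b''_{t-i}+\sum_{i=0}^{\lfloor r/2\rfloor-1}b'_{t-i}.\tag{5}$$
If $V_t\ge r^2v$, then the terms $b'$ in (3) sum to at most $rv\le V_t/r$, which gives (5). If $V_t<r^2v$, then concavity gives $\varphi(V_t)\le r^3c$. Since $r\ge150$, it follows that
$$h_t\le\lambda_t\le1+\log_{5/4}(r^3/2)\le r/2,$$
and (3) again gives (5).

Sum (5) over $t\le R$. Each $b''_s$ appears at most $r$ times and each $b'_s$ at most $r/2$ times. By Lemma 7,
$$\mathbb E\sum_{t\le R}V_t\le\Big(\frac{52}{1-1/r}+\frac{r}{(1-1/r)^2}\Big)cn+O(1)\le(r+56)\,cn+O(1).$$

*Moves.* Apart from the opening move, every move before $T$ belongs to one of the first $R$ rounds. Since $k<u$, one move per round costs at most $4cn+O(1)$ in expectation. We bound the remaining moves using Lemma 4(c).

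The gap $j_{t+1}$ starts in $[e_t,e_t+\bar V_t]$. We may therefore bound $kN_{M_{j_{t+1}}}(X_{j_{t+1}})$ by the sum of $kN_{M_j}(X_j)$ over all gaps starting in that interval. By Lemmas 1 and 3, the expected cost of the remaining moves of round $t+1$, given $\mathcal F_t$, is at most
$$(m_t+2)^2\cdot\frac{2\bar V_t}{\varphi(\bar V_t)}\cdot4c\ \le\ 5(\lambda_t+2)^2(4/5)^{\lambda_t}\,\bar V_t\ \le\ C_1(9/10)^{\lambda_t}\,\bar V_t .$$
Here $C_1$ is an absolute constant, and we used $m_t\le\lambda_t$ and $\varphi(\bar V_t)\ge2c(5/4)^{\lambda_t-1}$. The same argument on $[S_0,S_0+\rho]$ shows that the moves of round 1 cost $O(1)$ in expectation.

Since $h_t\le\lambda_t$, inequality (3) gives
$$(9/10)^{\lambda_t}\,\bar V_t\le\bar Z_t+\sum_{i\ge0}(9/10)^i\,b_{t-i}.$$
Summing over $t\le R$ and applying Lemma 7, the remaining moves cost at most $C_1(52+20)cn+O(1)$.

Altogether,
$$\mathbb E\,\mathrm{cost}[0,T)\le(r+60+72C_1)\,cn+O(1).$$
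The theorem follows because $cn/T\to\varepsilon$ and $r\le\alpha(1/\varepsilon)+150$. ∎

## 6 One-Bit Strategies Against Nearly Periodic Opponents

We now show that Theorem 1 is tight up to the value of $C$. The opponent plays periodically, except that it occasionally moves early.

**Theorem 2.** *Let $\alpha(1/\varepsilon)\ge11$ and $k=1$. There is a Renewal opponent, with gap lengths in a finite set of integers, for which*
$$L_{\rm opp}\le\varepsilon\qquad\text{and}\qquad L_{\rm bit}\ge(\alpha(1/\varepsilon)-10)\,\varepsilon .$$

We arrange the possible sizes of an early move in a tree. The leaves carry almost all of the expected shift. Each internal node occurs just often enough that testing all its children is too expensive. We first check that the shifts fit within one period, then show that untested shifts stay hidden, and finally average over the tree.

**The Opponent.** Let $r=\alpha(1/\varepsilon)-4\ge7$, so that $A_{r+3}(1)<1/\varepsilon$. Take $\mathcal T(r,d)$ with $d(a)=r^{a+7}$. Let $\mu_a$ be the probability that a walk from the root, choosing children uniformly, visits node $a$. Put $W_0=0$, and for nodes $a\ge1$ put
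$$W_a=r^{a+4},\qquad p_a=\begin{cases}r\mu_a/W_a&\text{if $a$ is a leaf},\\ \mu_a/(rW_a)&\text{otherwise.}\end{cases}$$
The weights $\mu_a$ sum to 1 at each depth, so $\sum_{a\ge1}p_aW_a=r+(r-1)/r<r+1$. Since $W_a\ge r^5$, the total probability $\pi=\sum_{a\ge1}p_a$ is at most $r^{-3}$.

Let $B=W_a$ with probability $p_a$, and $B=0$ with probability $1-\pi$. The opponent's gap length is
$$X=\delta-B,\qquad\delta=\lfloor(r+3)/\varepsilon\rfloor .$$

**Lemma 8.** *Every node satisfies $W_a<1/\varepsilon<\delta/2$.*

*Proof.* We show by induction on $h$ that $d(G_h(m))\le A_{h+2}(d(m))$ for all $m$. For $h=0$, we have $d(m+1)=r\,d(m)\le A_2(d(m))$. For the inductive step, (1) gives
$$d(G_{h+1}(m))\le A_{h+2}^{(d(m))}\big(d(m+1)\big)\le A_{h+2}^{(d(m)+1)}\big(d(m)\big)=A_{h+3}(d(m)).$$

Since $A_3(1)=2047$ and $A_{h+1}(1)\ge2^{A_h(1)}$ for $h\ge2$, we also have $r^7\le A_{r+2}(1)$. Thus
$$W_a\le d(G_r(0))\le A_{r+2}(r^7)\le A_{r+2}(A_{r+2}(1))=A_{r+3}(1)<1/\varepsilon.$$
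The inequality $1/\varepsilon<\delta/2$ is immediate. ∎

**Scenarios.** Divide the game into blocks of $\ell=r^2$ gaps. Fix a one-bit strategy and a block. Condition on the player's private randomness and on all opponent moves up to the start of the block, and shift that start to time 0. Play in the block is now a deterministic function of its gap lengths.

Fix $1\le i\le\ell-r$. In *scenario* $(i,a)$, gap $i$ of the block has length $\delta-W_a$ and all its other gaps have length $\delta$. The opponent then moves at $j\delta$ for $j<i$, and at $j\delta-W_a$ for $i\le j\le\ell$. Scenario $(i,0)$ is the same for every $i$.

*Window* $j$ is the interval $[j\delta-\delta/2,\,j\delta)$. Windows $1,\dots,\ell-1$ lie inside the block in every scenario. For $a\ge1$, let $a^*$ be the largest node in the subtree of $a$. The *zone* of $a$ in window $j$ is
$$[\,j\delta-W_{a^*},\ j\delta-W_a/r\,).$$
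By Lemma 8 it lies in the window. By the preorder numbering, the zones of siblings are disjoint, and the zone of $a$ contains those of its children.

Call the root *hidden*. If $a$ is hidden and has depth $h<r$, call its child $a'$ hidden if, in scenario $(i,a)$, the player makes no move in the zone of $a'$ in window $i+h$. No other nodes are hidden.

**Lemma 9.** *If $a$ is hidden and has depth $h$, then in scenario $(i,a)$ the player makes no move in the zone of $a$ in any of the windows $i,\dots,i+h-1$.*

*Proof.* We use induction on depth. The statement is vacuous for the root. Suppose it holds for $a$, and let $a'$ be a hidden child of $a$. Put $t^*=(i+h)\delta-W_{a'}$.

Compare scenarios $(i,a)$ and $(i,a')$. Before $t^*$, the number of opponent moves made so far differs only on the intervals $[j\delta-W_{a'},\,j\delta-W_a)$ with $i\le j<i+h$. These lie in zones of $a$, where the player does not move in scenario $(i,a)$. By induction over the player's moves, the two scenarios have the same moves and feedback before $t^*$. They also have the same first move at or after $t^*$, if there is one.

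These common moves avoid the zone of $a'$ in windows $i,\dots,i+h-1$, because it lies in the zone of $a$. They avoid it in window $i+h$ because $a'$ is hidden. That last zone contains $t^*$, so the first move at or after $t^*$ comes after it, as do all later moves. ∎

### Proof of Theorem 2

Consider the `oppLM` policy that moves when $\tau=\delta$. By Lemma 8, after its opening move it moves once in every gap, with delay distributed as $B$. Its loss is $(1+\mathbb EB)/\rho\le(r+2)/\rho$. Since $1/\varepsilon>r^5$, we have
$$\rho\ge(r+3)/\varepsilon-(r+2)\ge(r+2)/\varepsilon.$$
Hence $L_{\rm opp}\le\varepsilon$.

Now consider the one-bit strategy. Let $K_{i,a}$ be the cost of the block in scenario $(i,a)$. For a node $a$ of depth $h<r$, let $\nu_{i,a}\le K_{i,a}$ be the number of moves in window $i+h$ in that scenario. If $a$ is hidden, then at most $\nu_{i,a}$ of its children are not hidden, because their zones are disjoint.

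The random walk from the root either leaves the hidden nodes or ends at a hidden leaf. We bound the probability of each outcome.

- It leaves from the root with probability at most $\nu_{i,0}/r^7$.
- It leaves from a hidden internal node $a\ge1$ with probability at most $\mu_a\nu_{i,a}/d(a)$. Since $d(a)=r^3W_a$, this is at most $p_aK_{i,a}/r^2$.
- It ends at a hidden leaf $a$ with probability $\mu_a$. By Lemma 9, in scenario $(i,a)$ the player loses at least $(1-1/r)W_a$ time in each of $r$ windows. So $K_{i,a}\ge(r-1)W_a$, and $\mu_a\le p_aK_{i,a}/(r(r-1))$.

The probabilities of these outcomes sum to 1. Therefore, for every $i\le\ell-r$,
$$\nu_{i,0}+\sum_{a\ge1}p_aK_{i,a}\ge r(r-1).\tag{6}$$

The unshifted scenario has probability $(1-\pi)^\ell$. Its cost is at least $\sum_i\nu_{i,0}$, since these terms count moves in different windows. The scenarios $(i,a)$ with $a\ge1$ are all distinct, and each has probability at least $p_a(1-\pi)^\ell$. Also, $(1-\pi)^\ell\ge1-1/r$. Summing (6) over $i$, the expected cost of the block is at least
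$$\Big(1-\frac1r\Big)(\ell-r)\,r(r-1)=\ell\,r^2\Big(1-\frac1r\Big)^3\ge\ell\,(r^2-3r).$$

This holds for every block and every value of the conditioning. Each block lasts at most $\ell\delta$, so
$$L_{\rm bit}\ge\frac{r^2-3r}{\delta}\ge\frac{r^2-3r}{r+3}\,\varepsilon\ge(r-6)\,\varepsilon=(\alpha(1/\varepsilon)-10)\,\varepsilon .$$
This completes the proof. ∎

Lemma 9 compares the *number* of opponent moves in the two scenarios. Theorem 2 therefore remains true if each move also reveals this number, as a version counter would.

## 7 Comparing the Observation Schemes

The two theorems determine the worst-case value of timestamps.

**Corollary 1.** *Uniformly in $\varepsilon\in(0,1)$, with the supremum taken over all Renewal opponents and move costs,*
$$\sup\{L_{\rm bit}:L_{\rm LM}\le\varepsilon\}=\big(\alpha(1/\varepsilon)+O(1)\big)\,\varepsilon .$$
*The same holds with $L_{\rm FH}$ or $L_{\rm opp}$ in place of $L_{\rm LM}$.*

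*Proof.* Recall that $L_{\rm FH}\le L_{\rm LM}\le L_{\rm opp}$. For the upper bound, apply Theorem 1 with $\varepsilon'>\varepsilon$, use $\alpha(1/\varepsilon')\le\alpha(1/\varepsilon)$, and let $\varepsilon'\downarrow\varepsilon$. The lower bound $(\alpha(1/\varepsilon)-10)\varepsilon$ is trivial when $\alpha(1/\varepsilon)\le10$, and is Theorem 2 otherwise. ∎

QFlip with `ownLM` states and a supplied value of $\rho$ uses only one-bit feedback. Theorem 2 shows that no change to the reward, memory or learning rule of such a player can make its loss a constant multiple of optimal for all opponents. The `oppLM` state, in contrast, always supports such a guarantee.

**Theorem 3.** *For every Renewal opponent and every $k>0$, we have $L_{\rm opp}\le14\,L_{\rm FH}$.*

*Proof.* Let $\varepsilon>L_{\rm FH}$. Since $L_{\rm opp}\le1$, we may assume $\varepsilon<1/2$. Apply Lemma 3 with $r=2$, and fix a realization $M$ for which
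$$\mathbb E\big[kN_M(X)+b_M(X)\mathbf 1\{X>u\}\big]\le6c.$$
Use the policy that moves when $\tau\in M$. Divide play into rounds at flipping moves, and define $\theta_t$, $j_t$, $e_t$ and $R$ as in Section 5.

A round that starts in a gap of length $x$ makes at most $N_M(x)+1$ moves. It loses $b_M(x)$ time, which is at most $u$ if $x\le u$. Since $\min M=u$, we have $\theta_{t+1}\ge S_{j_t-1}+u$. Together with $S_{j_t-1}\ge e_{t-1}$ for $t\ge2$, this gives (4). The proof of Lemma 7 then gives $u\,\mathbb ER\le4cn+O(1)$.

By Wald's identity and $k<u$,
$$\mathbb E\,\mathrm{cost}[0,T)\le6cn+(k+u)\,\mathbb ER+O(1)\le14cn+O(1).$$
Hence $L_{\rm opp}\le14\varepsilon$. Let $\varepsilon\downarrow L_{\rm FH}$. ∎

## 8 Conclusions

We studied FlipIt players who learn only whether each move was flipping. When timestamps allow loss $\varepsilon$ against a Renewal opponent, the worst-case factor lost by giving them up is $\alpha(1/\varepsilon)+O(1)$. BitFlip attains this bound while carrying a single counter between rounds. We also showed that the second clock of the `composite` scheme can improve the loss by at most a constant factor.

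The constant $C$ in our proof is large, and we have not optimized it or the factor 14. The lower bound takes effect only at extremely small $\varepsilon$, so the best ratio at moderate losses remains open. Our upper bounds assume that the opponent's distribution is known, as does the benchmark they are compared with. A natural next question is how quickly a one-bit player can reach the same loss without that knowledge.

## References

1. van Dijk, M., Juels, A., Oprea, A., Rivest, R.L.: FlipIt: The game of "stealthy takeover". J. Cryptology 26, 655–713 (2013)
2. Oakley, L., Oprea, A.: QFlip: An adaptive reinforcement learning strategy for the FlipIt security game. In: GameSec (2019). arXiv:1906.11938
3. Greige, L., Chin, P.: Deep reinforcement learning for FlipIt security game. arXiv:2002.12909 (2020)
4. Pham, V., Cid, C.: Are we compromised? Modelling security assessment games. In: GameSec (2012)
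5. Zheng, Z., Shroff, N.B., Mohapatra, P.: When to reset your keys: Optimal timing of security updates via learning. In: AAAI (2017). arXiv:1612.00108
6. Barlow, R.E., Hunter, L.C., Proschan, F.: Optimum checking procedures. J. SIAM 11 (1963)
7. Cho, J., Garcia-Molina, H.: Estimating frequency of change. ACM Trans. Internet Technology 3 (2003)
8. Upadhyay, U., Busa-Fekete, R., Kotłowski, W., Pál, D., Szörényi, B.: Learning to crawl. In: AAAI (2020). arXiv:1905.12781
9. Bentley, J.L., Yao, A.C.: An almost optimal algorithm for unbounded searching. Information Processing Letters 5, 82–87 (1976)
10. Reingold, E.M., Shen, X.: More nearly optimal algorithms for unbounded searching, Part I: The finite case. SIAM J. Computing 20 (1991)
11. Yao, A.C.: Space-time tradeoff for answering range queries. In: STOC (1982)
12. Alon, N., Schieber, B.: Optimal preprocessing for answering on-line product queries. Technical report, Tel Aviv University (1987)
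13. Cormen, T.H., Leiserson, C.E., Rivest, R.L., Stein, C.: Introduction to Algorithms, 3rd edn., Section 21.4. MIT Press (2009)
14. Erickson, K.B.: The strong law of large numbers when the mean is undefined. Trans. AMS 185 (1973)
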